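# Bound on the competitive ratio in the loss-bandit game with movement costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the adversarial bandit problem with nonnegative, possibly unbounded losses, where the $N$ actions form a metric space, moving costs distance, and the benchmark is the best *sequence* of actions. This is the metrical task system problem with bandit feedback. We show that a single packing parameter of the metric governs the optimal competitive ratio. For graph metrics and horizons up to $\exp(N^{o(1)})$, our upper and lower bounds differ by a factor $N^{o(1)}$. The ratio is then $N^{o(1)}$ on a path and $N^{1-1/k+o(1)}$ on a $k$-dimensional grid, where the earlier bound was $O(N)$. The upper bound holds with high probability. In contrast, no metric admits a ratio below $N$ uniformly in the horizon.

## 1 Introduction

A sequential decision maker often pays both for the action it uses and for changing that action. If the environment drifts, the natural benchmark is the cheapest sequence of actions in hindsight, and the natural goal is to stay within a small factor of its cost. Borodin *et al.* [8] introduced this problem under the name of metrical task systems. When the losses of all $N$ actions are revealed, the best deterministic ratio is $2N-1$ [8]. Randomization reduces it to $O(\ln^2N)$ [10], which is optimal for some metrics [9].

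Under bandit feedback the algorithm sees a loss only where it stands. Auer *et al.* [5] treated the game without movement costs by converting losses to gains. Auer and Ottucsák [6], building on the algorithm GREEN of Allenberg *et al.* [1], obtained a high probability bound from the losses directly. One of their reasons was that unbounded losses cannot be converted. With movement costs, the regret to the best *fixed* action in $n$ rounds is roughly $n^{2/3}$ [4, 13, 14], and Koren *et al.* [16] found its dependence on the metric. Coşa and Eliáš [12] studied task systems with bandit access to heuristics, but their algorithm sees the whole loss vector.

These results give no competitive ratio for task systems with bandit feedback. To our knowledge, the best earlier bound is the ratio $O(N)$ of the traversal algorithm of [8], which looks only at the loss of its current state. The problem is one of losses in an essential way, since a ratio does not survive the conversion to gains.

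We give an algorithm whose ratio nearly matches, in every metric of moderate aspect ratio, the cost of the simplest obstacle: finding one hidden action with zero loss. On a path, bandit feedback therefore costs only a subpolynomial factor. The remaining gap is larger than polylogarithmic, and we do not know whether it can be closed.

## 2 The model

The actions $\{1,\dots,N\}$, $N\ge2$, carry a known metric $d$. It is scaled so that distinct actions are at distance at least 1, and $\Delta$ denotes its diameter. Before the game, the environment fixes losses with

$$\ell_{i,t}\ge0\qquad\text{and}\qquad|\ell_{i,t}-\ell_{j,t}|\le d(i,j).$$

No upper bound on the losses is assumed, and all losses in $[0,1]$ are allowed. Corollary 1 below treats arbitrary nonnegative losses. In round $t=1,\dots,n$,

1. the algorithm moves to an action $I_t$ and pays $d(I_{t-1},I_t)$, the first position being free,
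2. it pays $\ell_{I_t,t}$,
3. it observes $\ell_{I_t,t}$ and nothing else.

Its total cost is $\widehat C_n$. For a sequence of actions $y=(y_1,\dots,y_n)$ put

$$L(y)=\sum_{t=1}^n\ell_{y_t,t},\qquad M(y)=\sum_{t=2}^nd(y_{t-1},y_t),\qquad C_n^*=\min_y\big(L(y)+M(y)\big).$$

An algorithm has *ratio* $\rho\ge0$ with *additive term* $\beta\ge0$ if $\mathbb E\widehat C_n\le\rho C_n^*+\beta$ for all loss sequences.

Let $\operatorname{sep}(S)$ be the smallest distance between two distinct points of $S$. The parameter which governs the problem is

$$\tau=\max_{|S|\ge2}\frac{|S|\operatorname{sep}(S)}{\operatorname{diam}(S)}\in[2,N].$$

It compares the cost of searching a set with the cost of moving to a new hiding place in it. We have $\tau=2$ for subsets of the line and $\tau=N$ for the uniform metric. In a $k$-dimensional normed space the volume bound $|S|\le(3\operatorname{diam}(S)/\operatorname{sep}(S))^k$ gives $\tau\le3N^{1-1/k}$, and the grid attains this order.

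## 3 The algorithm

The algorithm GREEN.SEARCH keeps two features of GREEN [1]: unobserved losses count as zero, and a choice whose estimated loss is too large gets probability zero. It applies them recursively on a random tree, as is usual for task systems [7]. Every level costs a polylogarithmic factor, so we use few levels, as in [2]. The tree is built from the random partitions of [11].

Fix an integer $h\ge1$, and put $\lambda=2\Delta^{1/h}$ and $R_k=\lambda^k$. For $k=0,\dots,h$ fix a maximal set $Z_k$ of actions with pairwise distances at least $R_k$. Thus $Z_0$ contains every action and $Z_h$ is a single point.

Independently for $k=1,\dots,h$, draw $r_k$ uniformly from $[R_k,2R_k]$ and draw a uniformly random order of $Z_k$. Let $f_k(i)$ be the first point of $Z_k$ within distance $r_k$ of $i$, which exists by maximality. Put $\pi_0(i)=i$ and $\pi_k=f_k\circ\pi_{k-1}$.

The *nodes* of level $k$ are the nonempty sets $\pi_k^{-1}(z)$, $z\in Z_k$. The children of a node are the nodes one level lower which it contains. A node $v$ of level $k<h$ has *size*

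$$s(v)=R_k+\sum_{u\text{ child of }v}s(u).$$

The root is given the nonrandom size $s^*=\sum_{k=0}^h|Z_k|R_k$, which is at least the total size of its children. The children of a node of level $k$ are divided into *classes*. For $\sigma=2^jR_{k-1}$, $j\ge0$, class $\sigma$ consists of the children with $\sigma\le s(u)<2\sigma$.

The main difficulty is estimation. An algorithm that moves only after suffering losses gets stuck on good actions. It may then see all the losses of a good action, although it chose that action with small probability, and importance weighting makes the action look bad. We limit this effect by giving a choice made in round $t$ the *lifetime*

$$J(t)=\{t,\dots,t+2^{\nu(t)}-1\},$$

where $2^{\nu(t)}$ is the largest power of 2 dividing $t$. Similar lifetimes are used in [15] to save computation. They have two properties.

* **(P1)** Lifetimes of equal length are disjoint. Hence each round $t\le n$ lies in at most $1+\log_2n$ lifetimes.
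* **(P2)** The lifetime that begins just after $J(t)$ is longer than $J(t)$. Hence at most $1+\log_2n$ back-to-back lifetimes begin within $n$ rounds.

The first property bounds the bias of the estimates, and the second bounds the movement. The algorithm is shown in Figure 1.

> **Algorithm GREEN.SEARCH**
>
> Repeat: draw a new tree and call SEARCH(root) until it halts. Each repetition is an *epoch*.
>
> **Procedure SEARCH($v$)**
>
> (1) After every round, halt if the sum of $(\ell_{I_t,t}-\operatorname{diam}(v))^+$ over the rounds of this call is at least $s(v)$.
>
> (2) If $v$ has level 0, play its action in every round.
>
> (3) Otherwise take the nonempty classes $\sigma$ in turn. Let $A$ be the class, and set $\widetilde L_u=0$ for all $u\in A$. While $A\neq\emptyset$:
>
> * Draw $u$ uniformly from $A$, and let $t$ be the next round.
> * Call SEARCH($u$) afresh, until it halts or $J(t)$ ends. This is a *run* of $u$.
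> * If the run halted, add $\sigma|A|$ to $\widetilde L_u$.
> * If $\widetilde L_u\ge s(v)$, remove $u$ from $A$.
>
> Halt when the last class is empty.

Figure 1: Algorithm GREEN.SEARCH. When a call ends, all calls below it are cut off.

**Theorem 1** *Let $\Lambda=\log_2(4Nn)$ and $\phi=220\,\Delta^{2/h}(2\Lambda)^{5h}$. For every metric, every loss sequence and every $0<\delta<1$, GREEN.SEARCH satisfies, with probability at least $1-\delta$,*

$$\widehat C_n\le\phi\Big(\min_y\big(L(y)+\tau M(y)\big)+\tau\Delta\ln\frac e\delta\Big).$$

*Hence it has ratio $\tau\phi$ with additive term $2\tau\phi\Delta$. For $h=\max\{1,\lceil\sqrt{\ln\Delta/\ln(2\Lambda)}\,\rceil\}$ we have*

$$\phi\le220\,(2\Lambda)^5\exp\Big(7\sqrt{\ln\Delta\cdot\ln(2\Lambda)}\Big).$$

The factor $\tau$ multiplies only the movement of the comparator, and not its loss. For a connected unweighted graph $\Delta<N$, so $\phi=N^{o(1)}$ whenever $n\le\exp(N^{o(1)})$.

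The proof rests on three lemmas, which are proved in the Appendix. The first concerns the tree. For $i\ne j$ let $d_T(i,j)$ be the size of the lowest node containing both actions, and let $d_T(i,i)=0$.

**Lemma 1** *A node of level $k$ has diameter at most $8R_k$. Moreover, $\Delta\le s^*\le4^h\tau\Delta$, and*

$$\mathbb E\,d_T(i,j)\le\lambda(8\Lambda)^h\,\tau\,d(i,j)\qquad\text{for all }i,j.$$

The second lemma says that a call is always cheap. The *inner cost* of a call of SEARCH($v$) is the sum of $\min\{\ell_{I_t,t},\operatorname{diam}(v)\}$ over its rounds, plus the distance moved between its rounds.

**Lemma 2** *If $v$ has level $k$, then every call of SEARCH($v$), complete or cut off, has inner cost at most $\gamma_ks(v)$, where $\gamma_k=9\lambda\big((3\Lambda^3)^k-1\big)$.*

The third lemma says that a call is unlikely to halt before the comparator has paid. For a fixed sequence $y$ write

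$$c_T[a,b]=\sum_{t=a}^b\ell_{y_t,t}+\sum_{t=a+1}^bd_T(y_{t-1},y_t).$$

**Lemma 3** *Fix the tree, a sequence $y$ and rounds $a\le b\le n$. Let $v$ be a node of level $k$ with $y_a\in v$. A call of SEARCH($v$) which begins in round $a$ halts by the end of round $b$ with probability at most $\Lambda^kc_T[a,b]/s(v)$.*

**Proof of Theorem 1.** Let $y$ minimize $L+\tau M$. This sequence is not random, because the losses are fixed in advance. Put

$$c[a,b]=\sum_{t=a}^b\ell_{y_t,t}+\tau\sum_{t=a+1}^bd(y_{t-1},y_t)\qquad\text{and}\qquad K=\lambda(8\Lambda^2)^h.$$

Consider an epoch that begins in round $a$, and condition on the earlier epochs. Apply Lemma 3 to the root and average over the new tree by Lemma 1. This gives

$$\mathbb P(\text{the epoch halts by the end of round }b)\le K\,c[a,b]/s^*.\tag{1}$$

Cut the rounds into consecutive segments. Each segment ends as soon as its cost $c$ reaches $s^*/(2K)$, or in round $n$. The number of segments is

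$$m\le1+2K\,c[1,n]/s^*.$$

Call an epoch *good* if it plays the last round of the segment in which it began. A segment without its last round costs less than $s^*/(2K)$. So by (1), each epoch is good with conditional probability at least $1/2$. On the other hand, at most $m$ epochs are good.

Let $F$ be the number of epochs, and let $G_f$ count the good ones among the first $f$. Successive conditioning gives $\mathbb E[2^{-G_f}\mathbb I_{\{F\ge f\}}]\le(3/4)^f$. Hence $\mathbb P(F\ge f)\le2^m(3/4)^f$, and with probability at least $1-\delta$ we have $F\le3m+4\ln(1/\delta)$. On this event, by Lemma 1,

$$s^*F\le6K\,c[1,n]+4s^*\ln\frac e\delta\le6K\Big(c[1,n]+\tau\Delta\ln\frac e\delta\Big).\tag{2}$$

The cost $\widehat C_n$ has three parts: the inner costs of the epochs, the moves between epochs, and the sum of $(\ell_{I_t,t}-\Delta)^+$. Each move between epochs costs at most $\Delta\le s^*$. The last part is at most $L(y)$, since $\ell_{I_t,t}\le\ell_{y_t,t}+\Delta$. By Lemma 2,

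$$\widehat C_n\le L(y)+(\gamma_h+1)s^*F\le L(y)+9\lambda(3\Lambda^3)^hs^*F.\tag{3}$$

Substituting (2) into (3) gives the stated bound, because $1+54\lambda^2(24\Lambda^5)^h\le\phi$. Integrating the tail gives the bound in expectation. The estimate of $\phi$ follows by substituting the value of $h$. $\square$

In the original task systems the losses are arbitrary, and the algorithm may move before it pays. The corresponding bandit version is as follows. In each round the algorithm may walk through several actions, paying the distance and learning their losses. It then pays the loss of the action where it stops.

**Corollary 1** *In this version, for arbitrary nonnegative losses, there is an algorithm satisfying the bound of Theorem 1 with $4\phi$ in place of $\phi$. Here $\Lambda=\log_2(4Nnq)$ and $q=\lceil(N+1)\Delta\rceil$.*

**Proof.** Replace round $t$ by $q$ simulated rounds with losses $\min\{\ell_{i,t},q\}/q\in[0,1]$, and walk as GREEN.SEARCH does.

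If some visited action has loss below $q$, stop at the cheapest visited action. Its loss is at most the simulated loss of these $q$ rounds. Going there and returning afterwards costs at most twice their simulated movement.

Otherwise the simulated loss is $q$. Visit all actions, stop at the cheapest, and return afterwards. This costs at most $q+\ell_{y_t,t}$ for any $y$.

In total we pay at most three times the simulated cost plus $L(y)$. In the simulation, $y$ has movement $M(y)$ and loss at most $L(y)$, so Theorem 1 applies. $\square$

## 4 Lower bounds

The factor $\tau$ is necessary in every metric.

**Theorem 2** *Let $n\ge N$. In either version of the game, an algorithm with ratio $\rho$ and additive term $\beta$ has*

$$\rho\ge\frac\tau{12}-\frac\beta{\lfloor n/N\rfloor}.$$

**Proof.** Let $S$ attain $\tau$, and put $m=|S|$ and $r=\operatorname{sep}(S)$. Play $\lfloor n/m\rfloor$ phases of $m$ rounds, with zero losses in any remaining rounds. In each phase draw a target $z$ uniformly from $S$ and set $\ell_{i,t}=\min\{d(i,z),r/4\}$. Following the targets costs at most $\operatorname{diam}(S)$ per phase.

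The open balls of radius $r/4$ around the points of $S$ are at least $r/2$ apart. Until the algorithm enters the ball of $z$, it observes only the value $r/4$. Condition on the earlier phases and on the algorithm's randomness, and list the balls in the order in which it would first visit them under this constant feedback.

With probability at least $1/2$, the ball of $z$ is not among the first $\lfloor m/2\rfloor$. In that case the algorithm either never enters it and pays $mr/4$, or moves at least $\lfloor m/2\rfloor r/2\ge mr/6$. Its expected cost per phase is thus at least $mr/12=\tau\operatorname{diam}(S)/12$. Summing over the phases and using $\operatorname{diam}(S)\ge1$ proves the claim. $\square$

For example, take any connected unweighted graph, allow the additive term $N^3$, and let $N^5\le n\le\exp(N^{o(1)})$. By Theorems 1 and 2, the optimal ratio lies between $\Omega(\tau)$ and $\tau N^{o(1)}$.

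Some restriction on the horizon is needed, because without one the geometry does not help. The proof uses Ramsey's theorem to make the algorithm insensitive to the times of its losses, in the manner of [17] and [3].

**Theorem 3** *Fix any metric and constants $\rho,\beta$. If for every $n$ some algorithm has ratio $\rho$ with additive term $\beta$ in the model of Section 2, then $\rho\ge N$.*

**Proof.** Only losses in $\{0,1\}$ are used. Fix an integer $q\ge2$ and a number $\zeta>0$. For $t_1<\dots<t_j<t$, let $a(t_1,\dots,t_j;t)$ be the action in round $t$ when the feedback was 1 in rounds $t_1,\dots,t_j$ and 0 in all other earlier rounds. This is a function of the algorithm's internal randomness. For $j<q$ and $t<t'$ define

$$\theta(t_1,\dots,t_j,t,t')=\mathbb P\big(a(t_1,\dots,t_j;t)\ne a(t_1,\dots,t_j;t')\big)$$

and the random word

$$w(t_1,\dots,t_j)=\big(a(\emptyset;t_1),\,a(t_1;t_2),\,\dots,\,a(t_1,\dots,t_{j-1};t_j)\big).$$

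Color each set of at most $q+1$ rounds by the values of $\theta$ and of the probabilities $\mathbb P(w=x)$, where defined, rounded down to multiples of $\zeta$. The number of colors does not depend on $n$. Let $g=1+\lceil(\rho q+\beta)/\zeta\rceil$. By Ramsey's theorem, for large $n$ there is a set $H$ of $q^2+g+1$ rounds in which subsets of equal size have equal color. Let $H_0$ consist of its first $q^2$ rounds.

Take $t_1,\dots,t_j\in H_0$. Give all actions loss 1 in these rounds and loss 0 in the others. Then $C_n^*=j$, so the expected number of moves is at most $\rho q+\beta$. One of the $g$ consecutive pairs $t,t'$ in $H\setminus H_0$ therefore has $\theta\le\zeta$. It follows that $\theta\le2\zeta$ throughout $H$.

Let $E$ be the event that $a(t_1,\dots,t_j;t)$ does not depend on $t$, for all $j<q$ and all arguments in $H_0$. By the union bound, $\mathbb P(E)\ge1-O(\zeta)$. Here and below the implied constants depend only on $q$ and $N$.

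Number the rounds of $H_0$ by $1,\dots,q^2$. For an action $z$ and $0\le m<q$ define a loss sequence as follows.

* Every action other than $z$ has loss 1 in all rounds of $H_0$.
* Action $z$ has loss 1 in the rounds numbered $q,2q,\dots,mq$.
* All other losses are 0.

Then $C_n^*\le m$.

Let $x$ be a word of length $j<q$ in which $z$ occurs $n_z(x)\le m$ times. Consider a player who uses $x_1$ until the first loss, then $x_2$ until the next loss, and so on. Each letter other than $z$ lasts one round of $H_0$, and the $k$-th occurrence of $z$ ends in the round numbered $kq$. So this player suffers $j$ losses, in rounds $t_1,\dots,t_j\in H_0$ determined by $x$ and $z$.

On the event $E\cap\{w(t_1,\dots,t_j)=x\}$, induction shows that the algorithm suffers its first $j$ losses in the same rounds, on the actions $x_1,\dots,x_j$. These events are therefore disjoint for different $x$. Let $\mu_j$ be the law of $w$ on one fixed $j$-tuple from $H$. Since colors agree on $H$,

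$$\mathbb P(\text{at least }j\text{ losses})\ge\mu_j\{x:n_z(x)\le m\}-O(\zeta).$$

Now draw $z$ uniformly, and draw $m$ independently with $\mathbb P(m\ge k)=1/(k+1)$ for $0\le k<q$. Then $\mathbb Em\le\ln q$. For every word $x$ of length $j$, convexity gives

$$\mathbb P\big(n_z(x)\le m\big)=\frac1N\sum_{i=1}^N\frac1{1+n_i(x)}\ge\frac N{N+j}.$$

Summing over $j$ yields

$$\rho\ln q+\beta\ge\sum_{j=1}^{q-1}\frac N{N+j}-O(\zeta).$$

Let $\zeta\to0$ and then $q\to\infty$. $\square$

**Remark.** Theorem 1 has no analogue for gains, even for polynomial horizons. Suppose that the expected gain minus movement is always at least $G^*/\rho-\beta$, where $G^*$ is the gain of the best fixed action. Take $m\ge N\beta$ blocks of $m$ rounds. When all gains are zero, the algorithm makes at most $\beta$ moves in expectation, so it visits at most $m+\beta$ of the $mN$ pairs (block, action) in expectation. Put gain 1 per round on one random pair. Then $G^*=m$, while the algorithm's expected gain is at most $(m+\beta)/N$. Hence $\rho\ge N/3$ in every metric.

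## References

[1] C. Allenberg, P. Auer, L. Györfi, and Gy. Ottucsák. Hannan consistency in on-line learning in case of unbounded losses under partial monitoring. In *ALT*, 2006.

[2] N. Alon, R. M. Karp, D. Peleg, and D. West. A graph-theoretic game and its application to the $k$-server problem. *SIAM Journal on Computing*, 24(1), 1995.

[3] N. Alon, R. Livni, M. Malliaris, and S. Moran. Private PAC learning implies finite Littlestone dimension. In *STOC*, 2019.

[4] R. Arora, O. Dekel, and A. Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. In *ICML*, 2012.

[5] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1), 2002.

[6] P. Auer and Gy. Ottucsák. Bound on high probability regret in loss-bandit game. Manuscript.

[7] Y. Bartal, A. Blum, C. Burch, and A. Tomkins. A polylog($n$)-competitive algorithm for metrical task systems. In *STOC*, 1997.

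[8] A. Borodin, N. Linial, and M. Saks. An optimal on-line algorithm for metrical task system. *Journal of the ACM*, 39(4), 1992.

[9] S. Bubeck, C. Coester, and Y. Rabani. The randomized $k$-server conjecture is false! In *STOC*, 2023.

[10] S. Bubeck, M. B. Cohen, J. R. Lee, and Y. T. Lee. Metrical task systems on trees via mirror descent and unfair gluing. In *SODA*, 2019.

[11] G. Calinescu, H. Karloff, and Y. Rabani. Approximation algorithms for the 0-extension problem. *SIAM Journal on Computing*, 34(2), 2005.

[12] M. G. Coşa and M. Eliáš. Learning-augmented algorithms for MTS with bandit access to multiple predictors. arXiv:2506.05479, 2025.

[13] O. Dekel, J. Ding, T. Koren, and Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. In *STOC*, 2014.

[14] C. Gan. Optimal bandits with switching costs: $(T/\log(T))^{2/3}$ regret. arXiv:2611.29438, 2026.

[15] E. Hazan and C. Seshadhri. Efficient learning algorithms for changing environments. In *ICML*, 2009.

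[16] T. Koren, R. Livni, and Y. Mansour. Multi-armed bandits with metric movement costs. In *NIPS*, 2017.

[17] A. C. Yao. Should tables be sorted? *Journal of the ACM*, 28(3), 1981.

## 5 Appendix

Write $H_N=\sum_{j=1}^N1/j$. Each of $3$, $1+H_N$, $2+\log_2N$ and $1+\log_2n$ is at most $\Lambda$.

### 5.1 Proof of Lemma 1

The map $f_j$ moves a point by at most $2R_j$, and $\lambda\ge2$. Hence $d(\pi_j(i),\pi_k(i))\le4R_k$ for $j\le k$. The case $j=0$ gives the bound on the diameter.

Let $v$ have level $k<h$. Its descendants of level $j$ correspond to distinct points of $Z_j$, and these points form a set of diameter at most $8R_k$. By the definition of $\tau$, there are at most $8\tau R_k/R_j$ of them. Each contributes $R_j$ to $s(v)$, so

$$s(v)\le8(k+1)\tau R_k.\tag{4}$$

Similarly, $|Z_j|R_j\le\tau R_h$ for every $j\le h$. Since $R_h=2^h\Delta$, we get $\Delta\le s^*\le(h+1)\tau R_h\le4^h\tau\Delta$. In particular, (4) also holds for the root.

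Next we recall the estimate of [11]: for any actions $x,x'$,

$$\mathbb P\big(f_k(x)\ne f_k(x')\big)\le H_N\,d(x,x')/R_k.\tag{5}$$

To see it, sort $Z_k$ by distance from $\{x,x'\}$. Let $z$ be the first point in the random order that lies within $r_k$ of $x$ or $x'$. If $f_k(x)\ne f_k(x')$, then $z$ lies within $r_k$ of exactly one of them. For the $p$-th closest point to play this role, $r_k$ must fall between its distances to $x$ and $x'$, and it must precede the $p-1$ closer points. These two events are independent, with probabilities at most $d(x,x')/R_k$ and $1/p$. Summing over $p$ gives (5).

Put $e_k=\mathbb E\,d(\pi_k(i),\pi_k(j))$. We have

$$d(\pi_k(i),\pi_k(j))\le d(\pi_{k-1}(i),\pi_{k-1}(j))+4R_k\,\mathbb I_{\{\pi_k(i)\ne\pi_k(j)\}}.$$

Since $f_k$ is independent of $\pi_{k-1}$, (5) gives $e_k\le(1+4H_N)e_{k-1}\le4\Lambda e_{k-1}$. Distinct points of $Z_k$ are at least $R_k$ apart, and therefore

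$$\mathbb P\big(\pi_k(i)\ne\pi_k(j)\big)\le e_k/R_k\le(4\Lambda)^kd(i,j)/R_k.$$

If the lowest node containing $i$ and $j$ has level $k\ge1$, then $\pi_{k-1}(i)\ne\pi_{k-1}(j)$. Using (4) and $k+1\le2^k$, we conclude that

$$\mathbb E\,d_T(i,j)\le16\lambda\tau\,d(i,j)\sum_{k=1}^h(8\Lambda)^{k-1}\le\lambda(8\Lambda)^h\tau\,d(i,j).\qquad\square$$

### 5.2 Proof of Lemma 2

We use induction on $k$. At level 0 the inner cost is zero. Let $k\ge1$ and fix a class $\sigma$ with $m$ members, so that $m\sigma\le s(v)$.

We first count the runs. Suppose that $u$ is removed when $|A|=p$. Each of its halts added at least $\sigma p$ to $\widetilde L_u$, so it halted at most $1+s(v)/(\sigma p)$ times. If the call ends before the class is empty, assign the unused values $p=1,\dots,|A|$ to the remaining children. For them the same bound holds without the term 1.

Split the runs of the class into streaks, ending a streak at each halt. An unfinished streak can occur only if some child remains. So the number of streaks is at most

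$$\sum_{p=1}^m\Big(1+\frac{s(v)}{\sigma p}\Big)\le(1+H_N)\frac{s(v)}\sigma\le\Lambda\frac{s(v)}\sigma.$$

Within a streak, every run but the last uses its whole lifetime. By (P2) a streak has at most $\Lambda$ runs. The class thus has at most $\Lambda^2s(v)/\sigma$ runs.

Now consider one run of a child $u$. Its contribution to the inner cost of the call at $v$ is covered by four terms:

* its own inner cost, at most $\gamma_{k-1}s(u)$ by induction;
* the sum of $(\ell_{I_t,t}-\operatorname{diam}(u))^+$ before its last round, which is less than $s(u)$ by step (1);
* the truncated loss of its last round, at most $\operatorname{diam}(v)$;
* the move to its first action, at most $\operatorname{diam}(v)$.

We have $s(u)<2\sigma$ and $\operatorname{diam}(v)\le8R_k\le8\lambda\sigma$. Hence one run contributes at most $2\sigma(\gamma_{k-1}+9\lambda)$.

Each level has at most $N$ nodes, so every child satisfies $R_{k-1}\le s(u)\le2NR_{k-1}$. There are therefore at most $2+\log_2N\le\Lambda$ classes. The inner cost of the call is at most

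$$2\Lambda^3(\gamma_{k-1}+9\lambda)\,s(v)\le\gamma_ks(v).\qquad\square$$

### 5.3 Proof of Lemma 3

We use induction on $k$. We may assume that $c_T[a,b]<s(v)$, since otherwise the bound is at least 1.

A step of $y$ out of $v$, or between two children of $v$, has $d_T$-length at least $s(v)$. Thus $y$ stays in $v$ during $[a,b]$, and if $k\ge1$ it stays in a single child $u$. In each round of the call up to $b$, both $I_t$ and $y_t$ lie in $v$, so

$$(\ell_{I_t,t}-\operatorname{diam}(v))^+\le\ell_{y_t,t}.$$

Step (1) therefore cannot halt the call by round $b$. This settles the case $k=0$.

For $k\ge1$, the call can halt by round $b$ only if $u$ has been removed. Let $X$ be the total amount added to $\widetilde L_u$ by the end of round $b$. Halting then requires $X\ge s(v)$.

Let $\sigma$ be the class of $u$. Fix $t\in[a,b]$, put $b_t=\min\{b,\max J(t)\}$, and condition on the history before round $t$. A run beginning in round $t$ can contribute to $X$ only if a draw is due in that round and $u\in A$. In that case $u$ is drawn with probability $1/|A|$.

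The run uses fresh randomness, the losses are fixed, and $y_t\in u$. By induction, the run halts by round $b_t$ with probability at most $\Lambda^{k-1}c_T[t,b_t]/s(u)$. It then adds $\sigma|A|$, because $A$ does not change during a run. Its expected contribution to $X$ is therefore at most

$$\frac1{|A|}\cdot\sigma|A|\cdot\frac{\Lambda^{k-1}c_T[t,b_t]}{s(u)}\le\Lambda^{k-1}c_T[t,b_t].$$

By (P1), each loss and each step of $y$ is counted in at most $\Lambda$ of the quantities $c_T[t,b_t]$. Hence

$$\mathbb EX\le\Lambda^{k-1}\sum_{t=a}^bc_T[t,b_t]\le\Lambda^kc_T[a,b],$$

and Markov's inequality completes the proof. $\square$
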